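\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{mathtools}
\usepackage{indentfirst}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\FR}{\mathrm{FR}}

\title{\textbf{A Short Proof of the Robustness of the\\ Fisher--Rao Loss to Label Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
	Miyamoto, Meneghetti and Costa bounded the effect of uniform label noise on risk minimisation with the Fisher--Rao loss.
	Their proof finds the extrema of a function on the probability simplex by Lagrange multipliers and an induction over the faces.
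	In this paper, we prove the same bounds in a few lines, without computing a derivative.
	The idea is that one angle bisection turns the mean absolute error into the Hellinger loss, repeated bisection converges to the Fisher--Rao loss, and each step preserves convexity.
	Both bounds then follow from a single, slightly stronger, inequality.

	\vspace{1em}

	\noindent \textbf{Keywords:} Classification, convexity, Fisher--Rao distance, Hellinger distance, label noise
\end{abstract}

\section{Introduction} \label{sec:intro}

When some training labels are wrong, a classifier is fitted to one distribution and evaluated on another. How much this costs depends on the loss function. For uniform noise, Ghosh, Kumar and Sastry~\cite{ghosh2017} showed that it costs nothing if the sum of the loss over all labels is constant. Zhang and Sabuncu~\cite{zhang2018} obtained risk bounds for the generalised cross entropy from the range of that sum, and Englesson and Azizpour~\cite[Theorem~1]{englesson2021} stated their argument for any bounded loss. What remains to be done, for each particular loss, is to determine the range.

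Miyamoto, Meneghetti and Costa~\cite{miyamoto2022} did so for the Fisher--Rao loss, and deduced their main result, a pair of bounds on the clean and noisy excess risks~\cite[Proposition~3]{miyamoto2022}. To find the range~\cite[Lemma~2]{miyamoto2022}, they apply Lagrange multipliers, invoke the injectivity of the derivative of the loss, proceed by induction over the faces of the simplex, and compare the resulting critical values. The two risk bounds are then derived one after the other. We know of no other proof of this result in the literature. The general estimate of Wang et al.~\cite[Lemma~1]{wang2025} does not apply, since it requires a bounded derivative, and the derivative of the Fisher--Rao loss blows up at zero.

In this work, we replace the optimisation over the simplex with an observation about one variable: the Fisher--Rao loss is a rescaled limit of the iterates of the increasing concave map $p \mapsto (1+\sqrt{p})/2$. It is therefore a convex function of the probability assigned to the label. This confines one linear combination of the clean and noisy risks to an interval, whose length gives both bounds, with the hypotheses and constants of~\cite{miyamoto2022}.

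The ingredients are not new. Approximating an arc by repeated bisection goes back to Archimedes, and underlies Borchardt's algorithm for the inverse circular functions~\cite{carlson1972}. The identity relating the two risks is that of~\cite{ghosh2017}, and the idea of evaluating it at the two minimisers is in~\cite{zhang2018,englesson2021}. Bounding a convex sum by its values at the centre and at a vertex of the simplex is standard, and bounds of this form appear for other losses in~\cite{zhang2018} and~\cite[Proposition~3]{englesson2021}. Our contribution is to use bisection to bring the Fisher--Rao loss within reach of this elementary argument.

Section~\ref{sec:geometry} proves the convexity. Section~\ref{sec:learning} deduces the robustness bounds and records a by-product on learning speed, and Section~\ref{sec:conclusion} contains final remarks. The whole proof of the main result consists of Lemma~\ref{lem:convex} and Proposition~\ref{prop:main}, and depends on none of the cited papers.

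\section{Geometry of the Fisher--Rao Distance} \label{sec:geometry}

Taking square roots of the coordinates sends a probability vector $\pmb{p} = (p_1,\dots,p_K)$ to the unit sphere, and the \emph{Fisher--Rao distance} between two such vectors is twice the angle between their images. The angle between the image of $\pmb{p}$ and the $y$-th basis vector is $\arccos\sqrt{p_y}$. Its square is $h(p_y)$, where
\begin{equation*}
	h(p) \coloneqq \left( \arccos\sqrt{p} \right)^2, \qquad 0 \le p \le 1.
\end{equation*}
In particular, $h(0) = \pi^2/4$ and $h(1) = 0$.

\begin{lemma} \label{lem:convex}
	The function $h$ is convex on $[0,1]$.
\end{lemma}

\begin{proof}
	The map $T(p) \coloneqq (1+\sqrt{p})/2$ from $[0,1]$ to itself is increasing and concave, hence so are its iterates $T^n$. Write $p = \cos^2\theta$, with $\theta \in [0,\pi/2]$. The half-angle formula reads $T(p) = \cos^2(\theta/2)$, so
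	\begin{equation} \label{eq:bisection}
		h_n(p) \coloneqq 4^n \big( 1 - T^n(p) \big)
		= \left( 2^n \sin\frac{\theta}{2^n} \right)^2
		\xrightarrow[n\to\infty]{} \theta^2 = h(p).
	\end{equation}
	Thus $h$ is a pointwise limit of convex functions.
\end{proof}

\section{Learning with Noisy Labels} \label{sec:learning}

\subsection{Loss Function and Risks}

Let $K \ge 2$, and let $(\pmb{x},y)$ be a random pair in $\Xcal \times \{1,\dots,K\}$, with any distribution. A classifier is a measurable map $f \colon \Xcal \to \R^K$, and $\pmb{p} = (p_1,\dots,p_K)$ denotes the softmax of $f(\pmb{x})$. We shall only use that $\pmb{p}$ is a probability vector. The \emph{Fisher--Rao loss}~\cite{miyamoto2022} is
\begin{equation*}
	L_\FR(y,f(\pmb{x})) \coloneqq h(p_y).
\end{equation*}

Under \emph{uniform label noise} of rate $\eta$, given $(\pmb{x},y)$, the observed label $\tilde{y}$ equals $y$ with probability $1-\eta$, and each other label with probability $\eta/(K-1)$. Equivalently,
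\begin{equation} \label{eq:noise}
	\Pr(\tilde{y} = i \mid \pmb{x},y) = (1-\alpha)\,\delta_{iy} + \frac{\alpha}{K},
	\qquad \text{where} \quad \alpha \coloneqq \frac{\eta K}{K-1}.
\end{equation}
The clean and noisy risks are $R(f) \coloneqq \Exp[h(p_y)]$ and $R^\eta(f) \coloneqq \Exp[h(p_{\tilde{y}})]$. We fix any family $\Fcal$ of classifiers, and suppose that $f^*$ minimises $R$ and $\hat{f}$ minimises $R^\eta$ over $\Fcal$.

\subsection{Robustness to Label Noise}

The following statement is~\cite[Proposition~3]{miyamoto2022}.

\begin{proposition} \label{prop:main}
	If $0 \le \eta < \frac{K-1}{K}$, then
	\begin{equation*}
		0 \le R^\eta(f^*) - R^\eta(\hat{f}) \le A_\FR
		\qquad\text{and}\qquad
		B_\FR \le R(f^*) - R(\hat{f}) \le 0,
	\end{equation*}
	where
	\begin{align*}
		A_\FR &\coloneqq \eta \left( \frac{\pi^2}{4} - \frac{K}{K-1} \left( \arccos\frac{1}{\sqrt{K}} \right)^2 \right)
		= \eta\, h(0) - \alpha\, h(1/K), \\
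		B_\FR &\coloneqq \eta\, \frac{K \big( \arccos\frac{1}{\sqrt{K}} \big)^2 - \frac{\pi^2}{4}(K-1)}{K-1-\eta K}
		= -\frac{A_\FR}{1-\alpha}.
	\end{align*}
\end{proposition}

\begin{proof}
	By~\eqref{eq:noise}, every classifier $f$ satisfies
	\begin{equation*}
		G(f) \coloneqq R^\eta(f) - (1-\alpha) R(f) = \alpha\, \Exp\left[ \frac{1}{K} \sum_{i=1}^K h(p_i) \right].
	\end{equation*}
	Since $h$ is convex and $h(1)=0$, Jensen's inequality and the chord bound $h(p) \le (1-p)\,h(0)$ give
	\begin{equation*}
		h(1/K) \le \frac{1}{K} \sum_{i=1}^K h(p_i) \le \frac{K-1}{K}\, h(0).
	\end{equation*}
	So $G$ takes values in the interval $[\alpha\, h(1/K),\ \eta\, h(0)]$, of length $A_\FR$. Hence
	\begin{equation} \label{eq:joint}
		\big[ R^\eta(f^*) - R^\eta(\hat{f}) \big] + (1-\alpha) \big[ R(\hat{f}) - R(f^*) \big]
		= G(f^*) - G(\hat{f}) \le A_\FR.
	\end{equation}
	Both brackets are non-negative by minimality, and $1-\alpha > 0$. Therefore the first is at most $A_\FR$, and the second is at most $A_\FR/(1-\alpha) = -B_\FR$.
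\end{proof}

Inequality~\eqref{eq:joint} says a little more than the proposition: if one of the two excess risks is close to its bound, then the other is close to zero.

The proof also applies, word for word, to any loss $g(p_y)$ with $g \colon [0,1] \to \R$ convex and $g(1)=0$. The constant $A_\FR$ is then replaced with
\begin{equation} \label{eq:general}
	A[g] \coloneqq \eta\, g(0) - \alpha\, g(1/K) \ge 0.
\end{equation}
For instance, $g(p) = (1-p^{1-q})/(1-q)$, with $0 \le q < 1$, gives $A[g] = \eta \frac{K^q-1}{(1-q)(K-1)}$, which recovers the bounds of~\cite{zhang2018}.

\subsection{Learning Speed}

This subsection is not needed for the main result. The first two terms of the sequence~\eqref{eq:bisection} are familiar losses: $h_0(p) = 1-p$ is the mean absolute error, and $h_1(p) = 2(1-\sqrt{p})$ is the Hellinger loss. In~\cite[\S~3.3]{miyamoto2022}, the learning speed of a loss $g(p_y)$ is measured by $|g'|$, and plots show that $h_0$, $h_1$, $h$ have increasing speed and increasingly weak robustness bounds. Bisection proves this for any number of classes.

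\begin{proposition} \label{prop:order}
	We have $|h_0'| \le |h_1'| \le |h'|$ on $(0,1)$, and $0 = A[h_0] \le A[h_1] \le A_\FR$.
\end{proposition}

\begin{proof}
	With $\varphi \coloneqq \theta/2^{n+1}$, equation~\eqref{eq:bisection} gives
	\begin{equation*}
		h_{n+1} - h_n = 4^{n+1} \sin^2\varphi - 4^n \sin^2 2\varphi = 4^{n+1} \sin^4\varphi = \frac{h_{n+1}^2}{4^{n+1}}.
	\end{equation*}
	The function $h_{n+1}$ is non-negative, non-increasing, convex and zero at~$1$. These four properties pass to its square, and then, by summation, to $h_1 - h_0$ and $h - h_1$. Monotonicity yields $h' \le h_1' \le h_0' = -1$. The second chain follows from~\eqref{eq:general}, because $A[g]$ is linear in~$g$ and $A[h_0] = \eta - \alpha(1-1/K) = 0$.
\end{proof}

\section{Conclusion and Perspectives} \label{sec:conclusion}

We have derived the robustness bounds for the Fisher--Rao loss from the half-angle formula, the limit $(\sin t)/t \to 1$ as $t \to 0$, the concavity of the square root and Jensen's inequality. No critical points have to be found or compared, the boundary of the simplex needs no separate treatment, and one inequality gives both bounds.

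The proof passes through a sequence of losses $h_n$, computed with square roots alone, that leads from the mean absolute error to the Fisher--Rao loss. Each of them satisfies~\eqref{eq:joint} with its own constant $A[h_n]$. We have not examined how the intermediate ones behave in training.

\end{document}
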